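\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A short proof of the functional central limit theorem for the realized empirical distribution function of stochastic variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the functional central limit theorem of Christensen, Thyrsgaard, and Veliyev (2019) for the realized empirical distribution function (REDF) of spot variance. The estimator, tuning parameters and rate conditions are unchanged. The model retains microstructure noise, price jumps, and volatility that may be rough or discontinuous. The original argument bounds the largest error made in recovering the variance path. We show that it suffices to bound the conditional mean absolute error at a single point in time, which takes one bias-variance calculation. No maximal inequality is needed, and the small jumps enter only through It\^o's isometry. The proof also covers volatility jumps of infinite variation with no loss in the rate.
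\end{abstract}

\section{Introduction}

A stationary stochastic volatility model prescribes a marginal distribution for the spot variance. This prediction can be tested against the empirical distribution function (EDF) of the variance path, once the path has been estimated from high-frequency prices. The test has its usual limit if the estimation error is negligible next to the sampling error of the EDF.

Christensen, Thyrsgaard, and Veliyev (2019, CTV hereafter) establish this for the realized EDF (REDF), which is built from noisy prices with jumps. Their main result is a central limit theorem (CLT) in a joint infill and long-span limit, stated pointwise in their Theorem 3.3 and functionally in their Theorem 3.5. The method goes back to Li, Todorov, and Tauchen (2013): if the estimated path is uniformly close to the true one, then the REDF lies between two translates of the EDF. In related work, Zhang, Li, and Bollerslev (2022) estimate occupation densities under noise, and Chen, Li, Xie, and Yan (2026) prove uniform consistency in pure-jump models. Christensen, Liu, Liu, and Potiron (2026) obtain a bivariate CLT without noise, under rate conditions taken from Li, Todorov, and Tauchen (2013).

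Uniform recovery of the path is the laborious part of the proof in CTV. It calls for sharp moment bounds of every order, first for the jump truncation error and then for each term of a six-term expansion, followed by a maximal inequality. Moreover, uniform recovery is impossible when volatility jumps. That case needs a second proof, in which jumps above a shrinking level are cut out.

In this article, we avoid uniform recovery altogether. The estimator of the variance at time $t$ uses a short window of data after $t$, so we can condition on the past and treat its target as known. A bound on the conditional mean absolute error then controls the chance that the estimate and the target fall on opposite sides of a given level. Uniformity in the level follows by counting the points of a grid that lie between them. Beyond textbook stochastic calculus, we quote only the CLT of Dehay (2005) for an \emph{observed} process, which CTV use in the same way.

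Several ingredients have precedents. Integrating a conditional tail bound against a bounded density is a device from nested simulation, where it is applied at a single level; see Giles and Haji-Ali (2019, Proposition 2.2), who draw on Broadie, Du, and Moallemi (2011). Centering indicators at their conditional means and passing to a grid is classical for residual empirical processes (e.g., Koul and Ossiander, 1994; Lee and Wei, 1999). Splitting jumps by size is standard (e.g., Jacod and Protter, 2012). Our contribution is to combine these into a replacement for the uniform approximation.

Section 2 describes the model and the estimator. Section 3 states the theorem and explains the argument, and Section 4 concludes. The complete proof is in Appendix A.

\section{The setting}

On a filtered probability space $(\Omega,\mathcal{F},(\mathcal{F}_t)_{t\ge0},\PP)$, the log-price is
\begin{equation}
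X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{\R}\delta 1_{\{|\delta|\le1\}}\,d(\mu-\nu)+\int_0^t\!\!\int_{\R}\delta 1_{\{|\delta|>1\}}\,d\mu .
\end{equation}
Here $W$ is a Brownian motion and $\mu$ is a Poisson random measure with compensator $\nu=ds\otimes\lambda(dz)$, where $\lambda$ is $\sigma$-finite. The coefficients $b$ and $\delta=\delta(s,z)$ are predictable, and $|\delta(s,z)|\le\Gamma(z)$ for a deterministic function $\Gamma$. As in CTV, the volatility $\sigma_t=\sqrt{V_t}$ is adapted and c\`adl\`ag. We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$.

\begin{assumption}\label{a:vol}
For some $r\in[0,2)$, $\int\big(\Gamma^2+(1\wedge\Gamma)^r\big)d\lambda<\infty$. For all $p\ge1$, $\sup_t(\|b_t\|_p+\|\sigma_t\|_p)<\infty$. Moreover, one of the following holds.

\smallskip\noindent\textnormal{(i)} For some $H\in(0,1)$ and all $p\ge1$, $\|\sigma_s-\sigma_t\|_p\le C_p|s-t|^H$.

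\smallskip\noindent\textnormal{(ii)} With $B$ a Brownian motion independent of $W$,
\[
\sigma_t=\sigma_0+\int_0^t\tilde b_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+\int_0^t\tilde\sigma'_s\,dB_s+\int_0^t\!\!\int_{\R}\tilde\delta\,d(\mu-\nu).
\]
The processes $\tilde b,\tilde\sigma,\tilde\sigma'$ are bounded in every $L^p$, $p<\infty$, the function $\tilde\delta$ is predictable, and $|\tilde\delta(s,z)|\wedge1\le\tilde\Gamma(z)$ with $\int\tilde\Gamma^2d\lambda<\infty$. In this case we put $H=1/2$.
\end{assumption}

\begin{assumption}\label{a:mix}
$V$ is stationary, and its strong mixing coefficients satisfy $\alpha(t)=O(t^{-\gamma})$ for some $\gamma>1$. Its marginal distribution function $F$ has a bounded density.
\end{assumption}

The EDF of the variance is $F_T(x)=T^{-1}\int_0^T1_{\{V_t\le x\}}dt$.

\subsection{Noisy high-frequency observations}

The data are $Z_{i\Delta_n}=X_{i\Delta_n}+U_{i\Delta_n}$, for $0\le i\le n=\lfloor T/\Delta_n\rfloor$.

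\begin{assumption}\label{a:noise}
$U_{i\Delta_n}=\omega_{i\Delta_n}\varepsilon_{i\Delta_n}$. The $\varepsilon_{i\Delta_n}$ are i.i.d.\ and independent of $\mathcal{F}$, with mean zero, unit variance and all moments finite. The process $\omega$ is adapted and c\`adl\`ag, with $\|\omega_t\|_p\le C_p$ and $\|\omega_s-\omega_t\|_p\le C_p|s-t|$ for all $p\ge1$.
\end{assumption}

Assumptions \ref{a:vol}--\ref{a:noise} follow from the hypotheses of Theorem 3.3 in CTV.\footnote{CTV impose $\int(1\vee\Gamma)^pd\lambda<\infty$ for all $p$. Taken literally, this makes $\lambda$ finite, although their discussion shows that it is meant to restrict only the large jumps. Our condition is weaker under either reading.}

Let $\Delta_i^nZ=Z_{i\Delta_n}-Z_{(i-1)\Delta_n}$. The pre-averaged returns of Jacod, Li, Mykland, Podolskij, and Vetter (2009) are
\begin{equation}\label{e:pre}
\bar Z_j=\sum_{m=1}^{k_n-1}g(m/k_n)\Delta^n_{j+m}Z,\qquad k_n=\theta\Delta_n^{-1/2}+o(\Delta_n^{-1/4}),
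\end{equation}
where $\theta>0$. The weight $g$ is continuous on $[0,1]$, has a piecewise Lipschitz derivative, and vanishes at $0$ and $1$. We set $\psi_1=\int_0^1g'(s)^2ds$ and $\psi_2=\int_0^1g(s)^2ds>0$.

\subsection{The realized EDF}

Take a block length $h_n$ and a threshold $v_n=\alpha_0\Delta_n^{\bar\omega}$ with $\alpha_0>0$, and define
\begin{equation}
\tilde V_{i\Delta_n}=\frac{1}{h_n\sqrt{\Delta_n}}\sum_{j=i}^{i+h_n-1}\bar Z_j^2\,1_{\{|\bar Z_j|\le v_n\}},\qquad
\hat\omega^2_{i\Delta_n}=\frac{-1}{h_n-1}\sum_{j=i+1}^{i+h_n-1}\Delta_j^nZ\,\Delta^n_{j+1}Z .
\end{equation}
The spot variance estimator and the REDF are
\begin{equation}\label{e:redf}
\hat V_{i\Delta_n}=\frac{\tilde V_{i\Delta_n}}{\theta\psi_2}-\frac{\psi_1\hat\omega^2_{i\Delta_n}}{\theta^2\psi_2},\qquad
F_{n,T}(x)=\frac1T\int_0^T1_{\{\hat V_t\le x\}}dt,
\end{equation}
where $\hat V_t=\hat V_{i\Delta_n}$ on $[i\Delta_n,(i+1)\Delta_n)$. For $t>T-(h_n+k_n)\Delta_n$, where the data run out, any convention may be used.

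\section{Asymptotic properties of the REDF}

We first recall what is known when $V$ is observed. Put $G_T=\sqrt T(F_T-F)$, and let $\mathbb{D}(\R_+)$ be the space of c\`adl\`ag functions with the uniform topology.

\begin{proposition}[Dehay, 2005, Theorems 4.1 and 5.2]\label{p:dehay}
Under Assumption \ref{a:mix}, as $T\to\infty$, $G_T$ converges weakly in $\mathbb{D}(\R_+)$ to a centered Gaussian process $G_F$ with covariance
\[
\Sigma(x,y)=\int_0^\infty\big(\PP(V_0\le x,V_t\le y)+\PP(V_0\le y,V_t\le x)-2F(x)F(y)\big)dt .
\]
Moreover, $\sup_x|G_T(x)|=O_p(1)$, and $\sup_{|x-y|\le c_T}|G_T(x)-G_T(y)|\xrightarrow{\PP}0$ whenever $c_T\to0$.
\end{proposition}

The next result contains Theorems 3.3 and 3.5 of CTV.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:vol}--\ref{a:noise} hold, with $h_n\asymp\Delta_n^{-\frac{4H+1}{4H+2}}$ and $\bar\omega\in\big(\frac{H+1}{8H+4},\frac14\big)$. Let $\Delta_n\to0$ and $T\to\infty$ in such a way that, for some $\iota>0$,
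\begin{equation}\label{e:rate}
T^{1/2+\iota}\Big(\Delta_n^{\frac{H}{4H+2}-\iota}\vee\Delta_n^{(2-r)\bar\omega-\iota}\Big)\to0 .
\end{equation}
Then
\begin{equation}\label{e:goal}
\sqrt T\sup_{x}|F_{n,T}(x)-F_T(x)|\xrightarrow{\PP}0 .
\end{equation}
Consequently, $\sqrt T(F_{n,T}-F)$ converges weakly to $G_F$ in $\mathbb{D}(\R_+)$. In particular, for each $x\in\R_+$, $\sqrt T(F_{n,T}(x)-F(x))\xrightarrow{d}N(0,\Sigma(x,x))$.
\end{theorem}

Under Assumption \ref{a:vol}(ii), the conditions read $h_n\asymp\Delta_n^{-3/4}$ and $\bar\omega\in(3/16,1/4)$, and the first exponent in \eqref{e:rate} is $1/8-\iota$, exactly as in CTV.

To see why conditioning helps, suppose that an estimate of $V_t$ has mean absolute error $a$. In general, its distribution function is then only within order $\sqrt a$ of $F(x)$, because the errors may be concentrated on the event that $V_t$ is near $x$. This cannot happen if the error bound holds given the past at time $t$. The conditional probability of landing on the wrong side of $x$ is then at most $1\wedge(a/|V_t-x|)$, whose mean is of order $a\log(1/a)$. Lemma \ref{l:transfer} makes this observation uniform in $x$, and Lemmas \ref{l:vol}--\ref{l:spot} supply the conditional error bound.

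Conditioning also explains why the activity of the volatility jumps is irrelevant. Over a window of length $u$, the small jumps have conditional standard deviation $O(u^{1/2})$. By comparison, cutting out jumps leads to the rate $u^{1/(1+\tilde r)}$ in Theorem 4 of Li, Todorov, and Tauchen (2013), which is slower when their activity index $\tilde r$ exceeds one.\footnote{In Lemma A.3 of CTV, sampling intervals with a volatility jump above $\epsilon_n\asymp\Delta_n^{1/8}$ are discarded, at a cost of order $\Delta_n\epsilon_n^{-2}$. The moment bound used afterwards needs the entire estimation window to be free of such jumps, and the corresponding bound $h_n\Delta_n\epsilon_n^{-2}$ does not vanish. This is harmless when $\lambda$ is finite. The proof below has no such step.}

\section{Conclusion}

The CLT for the REDF does not depend on recovering the variance path uniformly. It rests on two properties of the spot estimator: a short window and a small conditional mean absolute error. Since Lemma \ref{l:transfer} uses nothing else about the estimator, the same limit holds for any other spot estimator that meets its conditions.

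\appendix
\section{Appendix}

We drop the subscript $n$ and take $\Delta$ so small that $\Delta<1$ and $v<1$. Set
\[
u=(h+k)\Delta,\qquad \rho=\Delta^{\frac{H}{4H+2}},\qquad a=\rho\vee\Delta^{(2-r)\bar\omega},\qquad w=v\Delta^{-1/4}.
\]
The choice of $h$ and the lower bound on $\bar\omega$ give
\begin{equation}\label{e:orders}
u^H\asymp\rho,\qquad k/h\asymp\rho^2,\qquad u+\Delta^{1/4}\le C\rho,\qquad w^2\le C/\rho .
\end{equation}

Let $\cG_t$ be generated by $\mathcal{F}_t$ and the $\varepsilon_{j\Delta}$ with $j\Delta<t$. By independence, $(\mathcal{F}_t)$-martingales remain martingales in this filtration. We write $\E_t=\E[\,\cdot\mid\cG_t]$ and use jointly measurable versions.

The symbol $\cO(c)$ denotes a random variable with $L^p$ norm at most $C_pc$ for every $p<\infty$. The symbol $\cR$ denotes one with $L^1$ norm at most $C_\eta\rho^{2-\eta}$ for every $\eta\in(0,1)$; it arises only under Assumption \ref{a:vol}(ii). Constants never depend on $\Delta$, $T$ or the time indices. Both types of bound are preserved by conditioning and averaging, and $\cO(c)\cO(c')=\cO(cc')$.

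\subsection*{Auxiliary results}

\begin{lemma}\label{l:transfer}
Let Assumption \ref{a:mix} hold, let $u\to0$, and put $c=T^{-(1+\iota)/2}$ for some $\iota>0$. Let $Y$ be a measurable process, depending on $T$, such that $Y_t$ is $\cG_{t+u}$-measurable. Suppose that $e_t=\E_t|Y_t-V_t|$ satisfies
\begin{equation}\label{e:hyp}
\E[e_t]+\PP(e_t>c)\le Cc,\qquad 0\le t\le T .
\end{equation}
Then $F^Y_T(x)=T^{-1}\int_0^T1_{\{Y_t\le x\}}dt$ satisfies $\sqrt T\sup_x|F_T^Y(x)-F_T(x)|\xrightarrow{\PP}0$.
\end{lemma}

\noindent\textbf{Proof.} Let $\xi_t(x)=|1_{\{Y_t\le x\}}-1_{\{V_t\le x\}}|$, which vanishes unless $x$ lies between $V_t$ and $Y_t$. By the conditional Markov inequality,
\[
\E_t\xi_t(x)\le1_{\{e_t>c\}}+\Big(1\wedge\frac{c}{|V_t-x|}\Big)=1_{\{e_t>c\}}+\int_0^11_{\{|V_t-x|<c/s\}}ds .
\]
Define
\[
S(x)=\frac1T\int_0^T\big(\xi_t(x)-\E_t\xi_t(x)\big)dt,\qquad
K=\int_0^1\sup_x\big(F_T(x+c/s)-F_T(x-c/s)\big)ds .
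\]
At the points of the grid $c\mathbb{Z}$, we use $|F_T^Y(x)-F_T(x)|\le T^{-1}\int_0^T\xi_t(x)dt$. Between two neighboring points, both functions are monotone and $F_T$ increases by at most $K$. Hence
\begin{equation}\label{e:three}
\sup_x|F_T^Y(x)-F_T(x)|\le\frac1T\int_0^T1_{\{e_t>c\}}dt+2K+\sup_{x\in c\mathbb{Z}}|S(x)| .
\end{equation}

The first term has mean at most $Cc=o(T^{-1/2})$. For the second, write $F_T=F+T^{-1/2}G_T$, where $G_T=0$ on $(-\infty,0]$. Using the bounded density for $F$, and splitting the integral at $s=\sqrt c$ for $G_T$, we get
\[
\sqrt TK\le\sqrt T\int_0^1\Big(1\wedge\frac{Cc}{s}\Big)ds+2\sqrt c\,\sup_x|G_T(x)|+\sup_{|x-y|\le2\sqrt c}|G_T(x)-G_T(y)| .
\]
The integral is $O(c\log(1/c))$, so $\sqrt TK\xrightarrow{\PP}0$ by Proposition \ref{p:dehay}.

For the third term, the integrand of $S(x)$ is $\cG_{t+u}$-measurable and centered given $\cG_t$. It is therefore uncorrelated at lags of at least $u$, and its variance is at most $\E\xi_t(x)$. At most $1+|Y_t-V_t|/c$ grid points lie between $V_t$ and $Y_t$. Thus
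\[
T\sum_{x\in c\mathbb{Z}}\E[S(x)^2]\le\frac{2u}{T}\int_0^T\E\sum_{x\in c\mathbb{Z}}\xi_t(x)\,dt\le\frac{2u}{T}\int_0^T\Big(1+\frac{\E[e_t]}{c}\Big)dt\le Cu\to0 .
\]
So each term in \eqref{e:three} is $o_p(T^{-1/2})$. \qed

\medskip
The next two lemmas are stated under the conditions of Theorem \ref{t:main}.

\begin{lemma}\label{l:vol}
For $t\le s\le t+u$, $\E_t|V_s-V_t|\le\cO(\rho)+\cR$.
\end{lemma}

\noindent\textbf{Proof.} Under Assumption \ref{a:vol}(i), $V_s-V_t=(\sigma_s+\sigma_t)(\sigma_s-\sigma_t)=\cO(u^H)=\cO(\rho)$.

Under Assumption \ref{a:vol}(ii), $u\asymp\rho^2$. The set $L=\{\tilde\Gamma\ge1\}$ has finite $\lambda$-measure, and $|\tilde\delta|\le\tilde\Gamma$ outside it. Put
\[
\Xi=\int_t^s\big(\tilde b_y+\lambda(L)\sigma_y\big)dy+\int_t^s\tilde\sigma_y\,dW_y+\int_t^s\tilde\sigma'_y\,dB_y+\int_t^s\!\!\int_{L^c}\tilde\delta\,d(\mu-\nu).
\]
Then $\E_t\Xi=\cO(u)$ and, by It\^o's isometry, $\E_t\Xi^2=\cO(u)$. The event $\Lambda=\{\mu((t,s]\times L)>0\}$ has probability at most $Cu$.

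Since $\sigma\ge0$, the predictable set $\{(y,z):\tilde\delta(y,z)<-\sigma_{y-}\}$ is null for $\mu$, and hence for $\nu$. Outside $\Lambda$ we therefore have $0\le\sigma_s\le\sigma_t+\Xi$.\footnote{This is the only use of the convention $\sigma=\sqrt V$. A signed $\sigma$ is also covered if $\int_L\tilde\delta(y,z)\lambda(dz)=\cO(1)$, as when $|\tilde\delta|\le\tilde\Gamma$. Replace $\lambda(L)\sigma_y$ by minus this integral, so that $\sigma_s=\sigma_t+\Xi$ outside $\Lambda$.} It follows that
\[
D\equiv V_s-V_t-2\sigma_t\Xi=V_s-(\sigma_t+\Xi)^2+\Xi^2\le V_s1_\Lambda+\Xi^2 .
\]
H\"older's inequality gives $\E[D^+]\le C_\eta u^{1-\eta/2}$, while stationarity gives $\E[D]=-2\E[\sigma_t\E_t\Xi]=O(u)$. As $|D|=2D^+-D$, we obtain $D=\cR$. Finally, $\E_t|2\sigma_t\Xi|=\cO(\sqrt u)=\cO(\rho)$. \qed

\begin{lemma}\label{l:spot}
For $t\ge0$, let $i=\lceil t/\Delta\rceil$ and let $Y_t=\hat V_{i\Delta}$ be given by \eqref{e:redf}, with $Z$ continued beyond $T$ if necessary. Then $\E_t|Y_t-V_t|\le\cO(a)+\cR$.
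\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: One pre-averaged return.} Fix $i\le j<i+h$. Let $g_j(s)=g(m/k)$ on $((j+m-1)\Delta,(j+m)\Delta]$ for $1\le m<k$, and $g_j=0$ elsewhere. This bounded function vanishes outside $I_j=(j\Delta,(j+k)\Delta]\subset[t,t+u]$, an interval of length $O(\Delta^{1/2})$. We split the price jumps at the level $v$ and define $N_j=\mu(I_j\times\{\Gamma>v\})$ and
\begin{align*}
A_j&=\Delta^{-1/4}\Big(\int g_j(s)\sigma_s\,dW_s-\sum_{m=0}^{k-1}d_mU_{(j+m)\Delta}\Big),\qquad d_m=g\big(\tfrac{m+1}{k}\big)-g\big(\tfrac mk\big),\\
M_j&=\Delta^{-1/4}\int\!\!\int_{\{\Gamma\le v\}}g_j\,\delta\,d(\mu-\nu),\\
\beta_j&=\Delta^{-1/4}\int g_j(s)\Big(b_s-\int_{\{\Gamma>v\}}\delta1_{\{|\delta|\le1\}}d\lambda\Big)ds .
\end{align*}
Summing the noise by parts shows that $\Delta^{-1/4}\bar Z_j=A_j+M_j+\beta_j$ on $\{N_j=0\}$.

Since $d_m=O(1/k)$, Burkholder's inequality gives $A_j=\cO(1)$. Next, $\int_{\{\Gamma>v\}}(1\wedge\Gamma)d\lambda\le C(1+v^{1-r})$ and $\Delta^{1/4}\le Cv$, so $\beta_j=\cO(\Delta^{1/4}+v^{2-r})=\cO(a)$. Brownian and compensated jump integrals are orthogonal, and the noise in $A_j$ is centered given $\mathcal{F}\vee\cG_{j\Delta}$. Together with It\^o's isometry, this yields
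\begin{equation}\label{e:jumps}
\E_{j\Delta}[A_jM_j]=0,\qquad\E_{j\Delta}[M_j^2+w^2N_j]\le C\int(\Gamma\wedge v)^2d\lambda\le Cv^{2-r}\le Ca .
\end{equation}

\emph{Step 2: Truncation.} Let $\phi(x)=x^21_{\{|x|\le w\}}$ and $\zeta_j=\phi(\Delta^{-1/4}\bar Z_j)$, so that $\tilde V_{i\Delta}=h^{-1}\sum_j\zeta_j$. Separating the cases $|y|\ge|x|$ and $|y|<|x|$, we find
\[
|\phi(x+y)-x^2-2xy|\le4y^2+4x^21_{\{|x|>w/2\}},\qquad\phi(x+y)^2\le16x^4+4w^2y^2 .
\]
Put $Q_j=(M_j+\beta_j)^2+w^2N_j$. We take $x=A_j$ and $y=M_j+\beta_j$, and use $0\le\phi\le w^2$ on $\{N_j\ge1\}$, to get
\[
|\zeta_j-A_j^2-2A_j(M_j+\beta_j)|\le4Q_j+4A_j^21_{\{|A_j|>w/2\}},\qquad\zeta_j^2\le16A_j^4+4w^2Q_j .
\]
The indicator term is $\cO(w^{-q})$ for every $q$, and hence $\cO(a)$ because $\bar\omega<1/4$. Also, $\E_{j\Delta}Q_j=\cO(a)$. By \eqref{e:jumps} and \eqref{e:orders},
\begin{equation}\label{e:moments}
\E_{j\Delta}\zeta_j=\E_{j\Delta}A_j^2+\cO(a),\qquad\E_{j\Delta}\zeta_j^2=\cO(1+w^2a)=\cO(a/\rho).
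\end{equation}

\emph{Step 3: Variance and bias.} As $\zeta_j$ is $\cG_{(j+k)\Delta}$-measurable, the variables $\zeta_j-\E_{j\Delta}\zeta_j$ are orthogonal under $\E_t$ at lags of at least $k$. Therefore
\begin{equation}\label{e:var}
\E_t\Big[\Big(\frac1h\sum_j(\zeta_j-\E_{j\Delta}\zeta_j)\Big)^2\Big]\le\frac{2k}{h^2}\sum_j\E_t\zeta_j^2=\cO(\rho a)=\cO(a^2).
\end{equation}
For the bias, It\^o's isometry gives
\[
\E_{j\Delta}A_j^2=\Delta^{-1/2}\,\E_{j\Delta}\Big[\int g_j(s)^2V_s\,ds+\sum_{m=0}^{k-1}d_m^2\,\omega^2_{(j+m)\Delta}\Big].
\]
By \eqref{e:pre} and Riemann approximation, the total weights are $\Delta^{-1/2}\int g_j^2ds=\theta\psi_2+O(\Delta^{1/4})$ and $\Delta^{-1/2}\sum_md_m^2=\psi_1/\theta+O(\Delta^{1/4})$. We replace $V_s$ by $V_t$ using Lemma \ref{l:vol}, and $\omega^2_{(j+m)\Delta}$ by $\omega_t^2$ at a cost of $\cO(u)$. With \eqref{e:moments} and \eqref{e:var}, this shows that
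\begin{equation}\label{e:tilde}
\E_t\big|\tilde V_{i\Delta}-\theta\psi_2V_t-\psi_1\omega_t^2/\theta\big|\le\cO(a)+\cR .
\end{equation}

\emph{Step 4: The noise variance.} Let $i<j\le i+h$. Since $\int\Gamma^2d\lambda<\infty$, the jump part of $X$ is a square-integrable martingale plus a bounded drift, and $\E_t(\Delta_j^nX)^2=\cO(\Delta)$. Hence $\E_t(\Delta_j^nZ-\omega_t\Delta_j^n\varepsilon)^2=\cO(\Delta+u^2)=\cO(\rho^2)$. By the Cauchy-Schwarz inequality,
\[
\E_t|\hat\omega_{i\Delta}^2-\omega_t^2\Pi|=\cO(\rho),\qquad\text{where }\ \Pi=\frac{-1}{h-1}\sum_{j=i+1}^{i+h-1}\Delta_j^n\varepsilon\,\Delta^n_{j+1}\varepsilon .
\]
Now $\Pi$ is independent of $\cG_t$ and is an average of 2-dependent variables with mean one, so $\E_t|\Pi-1|\le Ch^{-1/2}\le C\rho$. Thus $\E_t|\hat\omega^2_{i\Delta}-\omega_t^2|=\cO(\rho)$. Inserting this and \eqref{e:tilde} into \eqref{e:redf} proves the lemma. \qed

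\subsection*{Proof of Theorem \ref{t:main}}

Take $Y$ from Lemma \ref{l:spot}. It uses only observations in $[t,t+u)$, so $Y_t$ is $\cG_{t+u}$-measurable. Let $c=T^{-(1+\iota)/2}$. By \eqref{e:rate}, eventually $a\le T^{-1/2-\iota}=c^{1+\kappa}$, where $\kappa=\iota/(1+\iota)$. Choose $p\ge1/\kappa$ and $\eta\in(0,1)$ with $(1+\kappa)(2-\eta)\ge2$. Lemma \ref{l:spot} and Markov's inequality give
\[
\E[e_t]\le Ca\le Cc,\qquad\PP(e_t>c)\le C(a/c)^p+Ca^{2-\eta}/c\le Cc .
\]
This is \eqref{e:hyp}, so Lemma \ref{l:transfer} applies.

Finally, $\hat V_t=Y_{t-\Delta}$ for almost every $t\in[\Delta,T-u]$, whence $\sup_x|F_{n,T}(x)-F_T^Y(x)|\le(u+\Delta)/T$. This proves \eqref{e:goal}. The remaining statements follow from Proposition \ref{p:dehay} and Slutsky's lemma. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item Broadie, M., Y. Du, and C. C. Moallemi, 2011, ``Efficient risk estimation via nested sequential simulation,'' \emph{Management Science}, 57(6), 1172--1194.

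\item Chen, D., J. Li, T. Xie, and C. Yan, 2026, ``Glivenko--Cantelli theorems for integrated volatility functionals in pure-jump semimartingales with an application to cryptocurrency markets,'' arXiv:2609.07301.

\item Christensen, K., W. Liu, Z. Liu, and Y. Potiron, 2026, ``The realized copula of volatility,'' arXiv:2604.15811.

\item Christensen, K., M. Thyrsgaard, and B. Veliyev, 2019, ``The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing,'' \emph{Journal of Econometrics}, 212(2), 556--583. Numbering refers to arXiv:2601.20469.

\item Dehay, D., 2005, ``On invariant distribution function estimation for continuous-time stationary processes,'' \emph{Bernoulli}, 11(5), 933--948.

\item Giles, M. B., and A.-L. Haji-Ali, 2019, ``Multilevel nested simulation for efficient risk estimation,'' \emph{SIAM/ASA Journal on Uncertainty Quantification}, 7(2), 497--525.

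\item Jacod, J., Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter, 2009, ``Microstructure noise in the continuous case: The pre-averaging approach,'' \emph{Stochastic Processes and their Applications}, 119(7), 2249--2276.

\item Jacod, J., and P. E. Protter, 2012, \emph{Discretization of Processes}, Springer, Berlin.

\item Koul, H. L., and M. Ossiander, 1994, ``Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression,'' \emph{Annals of Statistics}, 22(1), 540--562.

\item Lee, S., and C.-Z. Wei, 1999, ``On residual empirical processes of stochastic regression models with applications to time series,'' \emph{Annals of Statistics}, 27(1), 237--261.

\item Li, J., V. Todorov, and G. Tauchen, 2013, ``Volatility occupation times,'' \emph{Annals of Statistics}, 41(4), 1865--1891.

\item Zhang, C., J. Li, and T. Bollerslev, 2022, ``Occupation density estimation for noisy high-frequency data,'' \emph{Journal of Econometrics}, 227(1), 189--211.

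\end{list}

\end{document}
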